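# Exact coupling of ergodic averages and the cover time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study couplings under which copies of a finite, irreducible, reversible Markov chain, started at different states, have exactly the same ergodic averages for all functions at once. Shift-coupling makes such averages close, but not equal. We show that equality is governed by the cover time $t_{\rm cov}$. If the chain has non-negative eigenvalues, then the smallest possible probability that the copies from all states fail to have equal averages from time $n$ onwards is $\min(1,\sqrt{t_{\rm cov}/n})$, up to universal constants. In continuous time no condition on the eigenvalues is needed, and for times much larger than $t_{\rm cov}$ we find the sharp constant, in terms of the Gaussian free field. Total variation bounds for the distributions of ergodic averages follow.

**Keywords.** permutation coupling, shift-coupling, cover time, minorization condition, Gaussian free field, Wilson's algorithm.

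## 1. INTRODUCTION.

Roberts and Rosenthal (1997) used shift-coupling (Aldous and Thorisson, 1993) to bound the distance from the averaged law $\frac1n\sum_k\mathcal L(X_k)$ of a Markov chain to its stationary distribution. In Markov chain Monte Carlo, this controls the bias of the estimator $\frac1n\sum_k f(X_k)$. In the third remark after their Proposition 1, they point out that few quantitative bounds are available for the distribution of the estimator itself. They also note that a shift-coupling brings two such estimators within $O(1/n)$ of each other.

Closeness of this kind gives no bound in total variation. For that the two averages must be *equal*, and if they are to be equal for every $f$, then one path must be a rearrangement of the other. Such *permutation couplings* belong to the general theory of Thorisson (1996, 2000). Their existence is tied to the exchangeable $\sigma$-field, which was studied for recurrent chains by Blackwell and Freedman (1964) and Grigorenko (1979); for transient chains see James, Lyons, and Peres (2008). These results give no rates. Local limit theorems for the visit counts of a fixed chain go back to Kolmogorov (1949), but do not say when the asymptotic regime begins. The closest non-asymptotic work we know is that of de Bernardini, Gallesco, and Popov (2018). They compare, in total variation, the visit counts of an i.i.d. sample with those of a chain which is nearly stationary after one step.

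In this paper, we ask how long it takes to make the ergodic averages from *all* starting states exactly equal, and keep them so. An obvious obstruction is that each copy must first visit the starting point of every other. We show that for finite irreducible reversible chains with non-negative eigenvalues (including lazy chains and random-scan Gibbs samplers), this is the only obstruction up to constants. The optimal failure probability at time $n$ is of order $\min(1,\sqrt{t_{\rm cov}/n})$, with universal constants. For reversible chains in continuous time the result is sharper. For example, the failure probability is asymptotic to $\sqrt{t_{\rm cov}/t}$, with constant one, whenever $t_{\rm hit}\ll t_{\rm cov}\ll t$, where $t_{\rm hit}$ is the largest mean hitting time.

Our proofs use the link between cover times and Gaussian fields established by Ding, Lee, and Peres (2012). Isomorphism theorems show that the starting state has little effect on the local times *after an independent squared Gaussian field is added to them*. The difficulty is to do without this extra noise. We find the noise inside the path itself, as the loops erased by the algorithm of Wilson (1996), and show that collecting it takes a time of order $t_{\rm cov}$.

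Section 2 contains the coupling inequalities. Continuous time is treated in Section 3, and discrete time in Section 4. Examples are given in Section 5.

## 2. BOUNDS INVOLVING PERMUTATION COUPLING.

Throughout, $P$ is an irreducible transition matrix, reversible with respect to $\pi$, on a finite set $\mathcal X$. We let $S\subseteq\mathcal X$ be a set of at least two starting states. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

The ergodic averages of all functions are determined by the visit counts
$$N_n(v)=\#\{0\le k<n: X_k=v\}.$$
We also use the continuous-time chain $\{\tilde X_t\}$, which takes the steps of $\{X_k\}$ after independent unit exponential holding times. Its local times are
$$L_t(v)=\frac1{\pi(v)}\int_0^t\mathbf 1\{\tilde X_u=v\}\,du .$$

The *overlap* $\operatorname{ov}(\mu_x)$ of probability measures $\{\mu_x\}_{x\in S}$ is the total mass of the measure $\min_{x\in S}\mu_x$. It is the largest $\epsilon$ for which a minorization $\mu_x\ge\epsilon\,Q(\cdot)$ holds on $S$. We need three standard properties.

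(a) The overlap is the largest probability with which random variables having the laws $\mu_x$ can all be equal.

(b) Applying one Markov kernel to every $\mu_x$ cannot decrease the overlap. Also $\operatorname{ov}(\mu_x*\mu'_x)\ge\operatorname{ov}(\mu_x)\operatorname{ov}(\mu'_x)$.

(c) If $\mu_x(\cdot)=\mathbf E[w_x;\,Y\in\cdot\,]$ for integrable, possibly signed, weights $w_x$, then $\operatorname{ov}(\mu_x)\ge\mathbf E\min_xw_x$. If each $|w_x|$ is a function of $Y$, then also $\operatorname{ov}(\mu_x)\le\mathbf E\min_x|w_x|$.

Property (c) holds because $\mu_x$ has density $\mathbf E[w_x\mid Y]$ with respect to $\mathcal L(Y)$. Now define
$$d_n(S)=1-\operatorname{ov}\big(\mathcal L_x(N_n,X_n)\big),\qquad \tilde d_t(S)=1-\operatorname{ov}\big(\mathcal L_x(L_t,\tilde X_t)\big).$$
Both are non-increasing in time, by (b). Copies of the chain have equal counts at all times $k\ge n$ if and only if they have equal counts at time $n$ and equal positions from time $n$ on. Since copies which agree at time $n$ can then be run together, (a) gives

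**Proposition 1.** *Construct jointly one copy of the chain from each $x\in S$. Let $T$ be the first time from which their ergodic averages are equal, for all functions and at all later times. Then $\mathbf P(T>n)\ge d_n(S)$, and for each $n$ some construction gives equality. The same holds in continuous time with $\tilde d_t(S)$.*

Equal counts force equal elapsed times. This allows us to work with stopping times instead of fixed times.

**Proposition 2.** *For each $x\in S$, let $\zeta_x$ be a finite randomized stopping time for the chain started at $x$. Then for any $y\in S$,*
$$d_n(S)\le1-\operatorname{ov}\big(\mathcal L_x(N_{\zeta_x},X_{\zeta_x})\big)+\mathbf P_y(\zeta_y>n).$$
*The same holds in continuous time. In particular,*
$$\tilde d_{2n}(S)\le d_n(S)+e^{-cn}.\tag{1}$$

**Proof.** Let $\rho$ be the minimum of the stopped laws. The elapsed time is the function $|N|=\sum_vN(v)$ of the counts, so the part of $\rho$ on which $|N|>n$ has mass at most $\mathbf P_y(\zeta_y>n)$. Run the remaining part forward for $n-|N|$ steps. By the strong Markov property, the resulting measure lies below $\mathcal L_x(N_n,X_n)$ for every $x\in S$. In continuous time the elapsed time is $\sum_v\pi(v)L(v)$, and the argument is the same.

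For (1), stop the continuous-time chain at its $n$th step. Its local times and position are then obtained from $(N_n,X_n)$ by a kernel which does not depend on $x$. The $n$th step comes after time $2n$ with probability at most $e^{-cn}$. ∎

## 3. COVER TIMES AND THE CONTINUOUS-TIME CHAIN.

Let $H_y$ be the hitting time of $y$, let $t_{\rm hit}=\max_{x,y}\mathbf E_xH_y$, and let $R(x,y)=\mathbf E_xH_y+\mathbf E_yH_x$ be the commute time. Let $t_{\rm cov}$ be the mean time to visit every state, from the worst starting state. These quantities are the same in discrete and continuous time, and $1\le t_{\rm hit}\le t_{\rm cov}$.

Fix a root $o\in S$, and put $U=\mathcal X\setminus\{o\}$ and $D=\operatorname{diag}(\pi)$. A set written as a subscript denotes restriction of a matrix. The *Gaussian free field* $\phi$ is the centred Gaussian vector with $\phi_o=0$ and covariance $G=(I-P_U)^{-1}D_U^{-1}$ on $U$. It satisfies $\mathbf E(\phi_x-\phi_y)^2=R(x,y)$, so the quantity
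$$M(S)=\mathbf E\max_{x\in S}\phi_x$$
does not depend on the root.

We shall use two known results. The first is Theorem 1.9 of Ding, Lee, and Peres (2012), combined with the majorizing measures theorem stated there:
$$c\,t_{\rm cov}\le M(\mathcal X)^2\le C\,t_{\rm cov}.\tag{2}$$
Put $\Phi=\max_v|\phi_v|$. Since $\mathbf E\Phi\le2M(\mathcal X)$ and $\mathbf E\phi_v^2\le2t_{\rm cov}$, Gaussian concentration gives
$$\mathbf P(\Phi^2>u)\le Ce^{-cu/t_{\rm cov}},\qquad u\ge0.\tag{3}$$

For the second, let $\tau_s=\inf\{t:L_t(o)>s\}$ and $h=\sqrt{2s}$, and take $\phi$ independent of the chain. Then for every $x$ and every bounded measurable $F$,
$$\mathbf E_xF\big(L_{\tau_s}+\tfrac12\phi^2\big)=\mathbf E\Big[\Big(1+\frac{\phi_x}h\Big)F\big(\tfrac12(\phi+h)^2\big)\Big].\tag{4}$$
For $x=o$ this is the generalized second Ray–Knight theorem (Eisenbaum et al., 2000). For other $x$, split the path at $H_o$, apply the case $x=o$ to the second part, and then apply the isomorphism theorem of Eisenbaum (1995) to the chain killed at $o$. Both theorems are in Marcus and Rosen (2006, Chapter 8).

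**Lemma 3.** *For $s>0$ and $0<\delta\le1$,*
$$\mathbf P_o\Big(\max_v|L_{\tau_s}(v)-s|>\delta s\Big)\le Ce^{-c\delta^2s/t_{\rm cov}}.$$
*The same bound holds for $\mathbf P_o(|\tau_s-s|>\delta s)$.*

**Proof.** By (4) we may arrange that $L_{\tau_s}+\frac12\phi^2=\frac12(\phi'+h)^2$, where $\phi'$ has the law of $\phi$. If both fields are bounded in absolute value by $\delta\sqrt s/3$, then
$$|L_{\tau_s}(v)-s|\le\tfrac{\sqrt2}3\delta s+\tfrac19\delta^2s\le\delta s$$
for all $v$. Now use (3), and the identity $\tau_s=\sum_v\pi(v)L_{\tau_s}(v)$. ∎

By (4) and (c), the laws of $L_{\tau_s}+\frac12\phi^2$ have a large overlap. We next make the chain produce the term $\frac12\phi^2$ by itself, as follows.

Start the chain at $o$, with $A=\{o\}$. Wait until the chain is outside $A$, and follow it from there until it re-enters $A$. Erase the loops of this piece of path in chronological order, and add the states of the resulting self-avoiding *branch* to $A$. Continue the same trajectory, repeating this procedure until $A=\mathcal X$. Finally, wait until the chain is at $o$. Call this stopping time $\sigma$, and call the corresponding time for the continuous-time chain $\tilde\sigma$.

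For $z\in[0,1]^{\mathcal X}$, write $Z=\operatorname{diag}(z)$ and $z^N=\prod_vz_v^{N(v)}$, and set
$$\Delta(z)=\frac{\det(I-P_U)}{\det(I-(PZ)_U)}.$$
The law of the loops erased in Wilson's algorithm is known (Wilson, 1996; Le Jan, 2011). We include its derivation, since we need independence from the waiting periods as well.

**Lemma 4.** *For the chain started at $o$, the following hold.*

*(i) $N_\sigma=\Lambda+V$, where $\Lambda$ and $V$ are independent, $\Lambda(o)=0$, and $\mathbf Ez^\Lambda=\Delta(z)$.*

*(ii) $L_{\tilde\sigma}$ has the law of $\frac12\phi^2+\tilde V$, for some $\tilde V$ independent of $\phi$.*

*(iii) Both $\mathbf P_o(\tilde\sigma>t)$ and $\mathbf P_o(\sigma>t)$ are at most $Ce^{-ct/t_{\rm cov}}$.*

**Proof.** Call the list of all waiting stretches and branches the *skeleton*. It orders $U$, first by branch and then along each branch. Let $U_v$ consist of $v$ and all later states.

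A trajectory with a given skeleton is obtained, in exactly one way, by inserting at the branch position of each $v\in U$ a closed path from $v$ to $v$ inside $U_v$, possibly of length zero. The probability of the trajectory is the product of the probabilities of its steps. Hence, given the skeleton, the closed paths are independent. Count the states of each closed path, omitting the initial one. By Cramer's rule, the generating function of the counts of the closed path at $v$ is proportional to
$$\big[(I-(PZ)_{U_v})^{-1}\big](v,v)=\frac{\det(I-(PZ)_{U_v\setminus\{v\}})}{\det(I-(PZ)_{U_v})}.$$
The product over $v$ telescopes. Thus the total count $\Lambda$ of the closed paths has generating function $\Delta$, whatever the skeleton. Since $V=N_\sigma-\Lambda$ is a function of the skeleton, (i) follows.

Each $v\in U$ is visited exactly $1+\Lambda(v)$ times before it joins $A$. Let $\Gamma(v)$ be the local time contributed by these visits, and put $\Gamma(o)=0$. Let $W=\operatorname{diag}(w_v)_{v\in U}$ with $w_v\ge0$, and take $z_v=(1+w_v/\pi(v))^{-1}$. Conditionally on the skeleton, the expectation of $\exp(-\sum_vw_v\Gamma(v))$ is
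$$\Delta(z)\prod_{v\in U}z_v=\frac{\det(I-P_U)}{\det(Z_U^{-1}-P_U)}=\det(I+GW)^{-1}.$$
Hence $\Gamma$ has the law of $\frac12\phi^2+\frac12\phi'^2$ for two independent free fields. Moreover $L_{\tilde\sigma}-\Gamma$ depends only on the skeleton and the other holding times, so it is independent of $\Gamma$. This gives (ii).

For (iii), note that $v\in U$ must have joined $A$ by the time its local time exceeds $\Gamma(v)$. Suppose that $\max_v|L_{\tau_s}(v)-s|\le s/2$ and $\max_v\Gamma(v)<s/2$. Then $A=\mathcal X$ at time $\tau_s$, when the chain is at $o$. Therefore $\tilde\sigma\le\tau_s\le3s/2$. By Lemma 3 and (3), the supposition fails with probability at most $Ce^{-cs/t_{\rm cov}}$. This bounds $\tilde\sigma$. The bound for $\sigma$ follows, because more than $t$ steps are taken by time $t/2$ with probability at most $e^{-ct}$. ∎

We can now bound $\tilde d_t(S)$ from both sides. Let $t\ge t_{\rm cov}$ and $0<\delta\le\frac12$.

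For the upper bound, take $s=(1-\delta)t$. From each $x\in S$, run the chain until $\tau_s$, and then carry out the procedure of Lemma 4. At the resulting stopping time the chain is at $o$. Its local times have the law of $L_{\tau_s}+\frac12\phi^2+\tilde V$, with the three terms independent. By (4), (b) and (c), these laws have overlap at least
$$\mathbf E\min_{x\in S}\Big(1+\frac{\phi_x}h\Big)=1-\frac{M(S)}h .$$
Starting from $o$, the stopping time exceeds $t$ only if $\tau_s>s+\delta t/2$ or the second stage lasts longer than $\delta t/2$. Proposition 2 and Lemmas 3 and 4 thus give
$$\tilde d_t(S)\le\frac{M(S)}{\sqrt{2(1-\delta)t}}+Ce^{-c\delta^2t/t_{\rm cov}}.$$

For the lower bound, take $s=(1+\delta)t$, and use an optimal construction from Proposition 1. If $T\le t$, and the copy from $o$ has $\tau_s>t$, then all the copies have the same $L_{\tau_s}$. Hence
$$1-\tilde d_t(S)-\mathbf P_o(\tau_s\le t)\le\operatorname{ov}\big(\mathcal L_x(L_{\tau_s})\big)\le\operatorname{ov}\big(\mathcal L_x(L_{\tau_s}+\tfrac12\phi^2)\big).$$
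Now $|1+\phi_x/h|$ is a function of $\frac12(\phi+h)^2$. So by (4) and (c), the right side is at most
$$\mathbf E\Big|1+\frac{\min_{x\in S}\phi_x}h\Big|\le1-\frac{M(S)}h+2\,\mathbf E\Big(\frac\Phi h-1\Big)^+ .$$
Since $s\ge t_{\rm cov}$, the last term is at most $Ce^{-cs/t_{\rm cov}}$ by (3). Lemma 3 bounds $\mathbf P_o(\tau_s\le t)$ by $Ce^{-c\delta^2t/t_{\rm cov}}$. Since $(1\pm\delta)^{-1/2}$ is within $\delta$ of $1$, we have proved

**Theorem 5.** *For every finite irreducible reversible chain, every $S$, every $t\ge t_{\rm cov}$ and every $0<\delta\le\frac12$,*
$$\left|\,\tilde d_t(S)-\frac{M(S)}{\sqrt{2t}}\,\right|\le\delta\,\frac{M(S)}{\sqrt{2t}}+Ce^{-c\delta^2t/t_{\rm cov}}.$$

Zhai (2018, Corollary 1.5 and Remark 1.4 of the arXiv version) showed that $t_{\rm cov}\sim\frac12M(\mathcal X)^2$ along any sequence of reversible chains with $t_{\rm hit}/t_{\rm cov}\to0$. Put $u=t/t_{\rm cov}$, and take $\delta$ to be a large constant times $\sqrt{(\log u)/u}$. Using (2), which also covers bounded $u$, we obtain

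**Corollary 6.** *For $u=t/t_{\rm cov}\ge2$, with a universal implied constant,*
$$\tilde d_t(\mathcal X)=\frac{M(\mathcal X)}{\sqrt{2t}}\Big(1+O\Big(\sqrt{\frac{\log u}u}\,\Big)\Big).$$
*In particular, $\tilde d_t(\mathcal X)\sim\sqrt{t_{\rm cov}/t}$ along any sequence of finite irreducible reversible chains and times for which $t_{\rm hit}/t_{\rm cov}\to0$ and $t/t_{\rm cov}\to\infty$.*

**Remarks.**

1. Every finite reversible generator is a multiple of some $P-I$, and both statements are unchanged by rescaling time. So they hold for all finite irreducible reversible continuous-time chains.
2. For $S=\{x,y\}$, the quantity $\tilde d_t(S)$ is a total variation distance. Its main term is then $M(S)/\sqrt{2t}\doteq0.282\sqrt{R(x,y)/t}$.

## 4. NON-NEGATIVE EIGENVALUES AND DISCRETE TIME.

Combining (1) with Theorem 5, for $t=2n$ and $\delta=\frac12$, gives
$$d_n(S)\ge\frac{M(S)}{4\sqrt n}-Ce^{-cn/t_{\rm cov}},\qquad n\ge t_{\rm cov}.\tag{5}$$
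An upper bound needs more, since integer counts must be matched exactly. For the rest of this section, we assume that all eigenvalues of $P$ are non-negative. This will let us represent visit counts as Poisson variables with squared Gaussian means. The representation is a discrete form of the isomorphism of Dynkin (1984); Poisson mixtures of this type are studied by Vere-Jones (1997).

The mean return time satisfies $1/\pi(o)\le1+t_{\rm hit}\le2t_{\rm cov}$. Fix $s\ge4t_{\rm cov}$, and set
$$\beta=1-\frac1{s\pi(o)}\in[\tfrac12,1).$$
Let $B=\operatorname{diag}(b)$, where $b_o=\beta$ and $b_v=1$ for $v\in U$. Let $H_o^+$ be the first positive time at which the chain is at $o$, and define the probability generating functions
$$k_x(z)=\mathbf E_x\prod_{0<j<H_o^+}z_{X_j},\qquad K_x(z)=z_xk_x(z),\qquad g(z)=\frac{1-\beta}{1-\beta K_o(z)}.$$
Thus $K_x$ describes the counts up to time $H_o^+$, and $g$ describes the counts of a geometric number of excursions from $o$.

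The matrix $\bar P=PD^{-1}$ is symmetric and, by our assumption, positive semi-definite. So is each term of the convergent series
$$\Sigma=(I-PB)^{-1}PD^{-1}=\sum_{j\ge0}(\bar PDB)^j\bar P .$$
Let $\psi$ be centred Gaussian with covariance $\Sigma$. Given $\psi$, let the $Y(v)$ be independent Poisson variables with means $\lambda_v=\frac12b_v\pi(v)\psi_v^2$. Define
$$a_x(\cdot)=\frac1s\,\mathbf E[\psi_x\psi_o;\,Y\in\cdot\,].$$

**Lemma 7.** *(i) Each $a_x$ is a probability measure, with generating function $k_x\Delta^{1/2}g^{3/2}$.*

*(ii) The variable $\psi_o$ is $N(0,s)$, and is independent of $\chi=\psi-\psi_o$. For $x\ne y$,*
$$\mathbf E(\chi_x-\chi_y)^2=R(x,y)-\frac1{\pi(x)}-\frac1{\pi(y)}.\tag{6}$$

**Proof.** Put $W=DB(I-Z)$. Then $\mathbf E[z^Y\mid\psi]=e^{-\psi^{\top}W\psi/2}$ and $I+\Sigma W=(I-PB)^{-1}(I-PBZ)$. The usual Gaussian integrals give
$$\mathbf Ez^Y=\Big(\frac{\det(I-PB)}{\det(I-PBZ)}\Big)^{1/2},\qquad\mathbf E[\psi\psi^{\top}z^Y]=(\mathbf Ez^Y)\,(I-PBZ)^{-1}PD^{-1}.$$
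Splitting paths at their visits to $o$, we find
$$(I-PBZ)^{-1}(o,o)=\frac1{1-\beta K_o},\qquad\big[(I-PBZ)^{-1}P\big](x,o)=\frac{k_x}{1-\beta K_o}.$$
By Cramer's rule, the first identity says that $\det(I-PBZ)=(1-\beta K_o)\det(I-(PZ)_U)$. Hence $\mathbf Ez^Y=(\Delta g)^{1/2}$. Since $s\pi(o)(1-\beta)=1$, the second identity shows that $a_x$ has generating function $(\mathbf Ez^Y)\,g\,k_x$. This is a product of probability generating functions, which proves (i).

Taking $z\equiv1$ gives $\Sigma(x,o)=s$ for all $x$, which proves the first assertion of (ii). For $x,y\in U$, splitting paths at their first visit to $o$ gives
$$\Sigma(x,y)=G(x,y)-\frac{\mathbf 1\{x=y\}}{\pi(x)}+\beta s .$$
Since $\beta s=s-1/\pi(o)$, this implies (6). ∎

The measure $a_x$ accounts for the path from $x$ to $o$, apart from its first point, and it uses only half of the loops $\Delta$. We use the other half to hide the first point. Write $e_x$ for the unit vector at $x$, and set
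$$m_x=a_x*a_o*\delta_{e_x+e_o}.$$
By Lemma 7, $m_x$ has generating function $K_xK_o\,g^3\Delta$.

**Lemma 8.** *We have $\operatorname{ov}(m_x)\ge1-CM(S)/\sqrt s$.*

**Proof.** By (b), it suffices to prove this for each of the families $\{a_x\}$ and $\{a_o*\delta_{e_x}\}$. We use the Sudakov–Fernique comparison and Sudakov's minoration (see e.g. Ledoux and Talagrand, 1991, Chapter 3).

By (6) and comparison, $\mathbf E\max_S\chi\le M(S)$. Since $\chi$ is symmetric and independent of $\psi_o$, property (c) gives
$$\operatorname{ov}(a_x)\ge\frac1s\,\mathbf E\min_{x\in S}\big(\psi_o^2+\psi_o\chi_x\big)\ge1-\frac{\mathbf E|\psi_o|}s\,M(S)\ge1-\frac{M(S)}{\sqrt s}.$$

For the second family, adding one to a Poisson variable is the same as size-biasing it. Since $\lambda_x>0$ almost surely, we have
$$(a_o*\delta_{e_x})(\cdot)=\frac1s\,\mathbf E\Big[\psi_o^2\,\frac{Y(x)}{\lambda_x};\,Y\in\cdot\,\Big].$$
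So by (c), the overlap is at least $1-\mathbf E[\psi_o^2\xi]/s$, where
$$\xi=\max_{x\in S}\Big(1-\frac{Y(x)}{\lambda_x}\Big)^+\le1 .$$
It remains to show that $\mathbf E[\xi\mid\psi_o]\le CM(S)/|\psi_o|$.

List $S$ as $x_1,x_2,\dots$ in increasing order of $\pi$. The left side of (6) is non-negative, so any two of $x_1,\dots,x_j$ have $R\ge2/\pi(x_j)$, and also $R(x_1,x_2)\ge1/\pi(x_1)$. Sudakov's minoration therefore gives
$$\pi(x_j)\ge\frac{c\log(j+1)}{M(S)^2},\qquad j\ge1.\tag{7}$$
Since $\chi_o=0$, we have $\mathbf E\max_S|\chi|\le2M(S)$. Thus, given $\psi_o$, the event $\{\max_S|\chi|>|\psi_o|/2\}$ has probability at most $4M(S)/|\psi_o|$. Off this event, $\lambda_x\ge\pi(x)\psi_o^2/16$ for all $x\in S$. A Poisson variable with mean $\lambda$ is at most $(1-r)\lambda$ with probability at most $e^{-\lambda r^2/2}$. Hence, off this event, (7) gives
$$\mathbf P(\xi>r\mid\psi)\le\sum_{j\ge1}(j+1)^{-y},\qquad y=\frac{cr^2\psi_o^2}{M(S)^2}.$$
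The sum is at most $4\cdot2^{-y}$ once $y\ge2$. Integrating over $r$ gives $\mathbf E[\xi\mid\psi]\le CM(S)/|\psi_o|$, as required. ∎

We now realize $m_x$ by a stopping time. Let $J$ be an independent sum of three independent variables, each equal to $j\ge0$ with probability $(1-\beta)\beta^j$. Run the chain from $x$ until its $(J+2)$nd visit to $o$ at positive times. The counts have generating function $K_xK_og^3$, so adding an independent copy of $\Lambda$ produces the law $m_x$. The $o$-coordinate of the result is $J+1+\mathbf 1\{x=o\}$.

To keep the running time short, we truncate $J$. Let $j_0=\lceil12s\pi(o)\rceil$. Since $\mathbf EJ\le3s\pi(o)$, we have $p=\mathbf P(J\le j_0)\ge\frac34$. Let $m'_x$ be $m_x$ conditioned on the $o$-coordinate being at most $j_0+1$. This event has $m_x$-probability $p$ for $x\ne o$, and at most $p$ for $x=o$. Write $\eta=1-\operatorname{ov}(m_x)$. The measure $\min_Sm_x$ gives the event mass at least $p-\eta$, so
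$$\operatorname{ov}(m'_x)\ge\frac{p-\eta}p\ge1-\frac43\eta .$$

Define $\zeta_x$ as follows. Draw $J$ conditioned on $J+\mathbf 1\{x=o\}\le j_0$, run until the $(J+2)$nd visit to $o$ as above, and then carry out the procedure of Lemma 4. Then $X_{\zeta_x}=o$, and by Lemma 4(i) the law of $N_{\zeta_x}$ is $m'_x*\mathcal L(V)$. By Lemma 8, these laws have overlap at least $1-CM(S)/\sqrt s$.

It remains to bound $\zeta_o$. Its first stage needs at most $j_0+1\le13s\pi(o)$ returns to $o$. For the continuous-time chain, the number of returns by time $\tau_{26s}$ is Poisson with mean $26s\pi(o)$. So, by Poisson tail bounds and Lemma 3, the following all hold except with probability $Ce^{-cs/t_{\rm cov}}$:

- there are at least $13s\pi(o)$ returns by time $\tau_{26s}$;
- $\tau_{26s}\le39s$;
- at most $50s$ steps are taken by time $39s$.

Together with Lemma 4(iii), this gives $\mathbf P_o(\zeta_o>100s)\le Ce^{-cs/t_{\rm cov}}$.

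We apply Proposition 2 with $s=n/100$. This requires $n\ge400\,t_{\rm cov}$, but for smaller $n$ the upper bound below is trivial once $C$ is large. Recalling (5), we obtain the first assertion of the next theorem. The second follows from the first by (2) when $n$ exceeds a large multiple of $t_{\rm cov}$, and then for smaller $n$ because $d_n$ is non-increasing and at most $1$.

**Theorem 9.** *Let $P$ be a finite irreducible reversible chain with non-negative eigenvalues. Then for every $S$ and every $n\ge t_{\rm cov}$,*
$$\frac{M(S)}{4\sqrt n}-Ce^{-cn/t_{\rm cov}}\le d_n(S)\le\frac{C\,M(S)}{\sqrt n}+Ce^{-cn/t_{\rm cov}}.$$
*Moreover, for every $n\ge1$,*
$$c\,\min\Big(1,\sqrt{\frac{t_{\rm cov}}n}\,\Big)\le d_n(\mathcal X)\le C\,\min\Big(1,\sqrt{\frac{t_{\rm cov}}n}\,\Big).$$

We now return to the distribution of ergodic averages. Take $S=\{x,y\}$, for which $M(S)\le\sqrt{R(x,y)}$, and average over $x$ and $y$. Jensen's inequality gives

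**Corollary 10.** *Under the hypotheses of Theorem 9, let $\nu$ be any initial distribution, let $f$ be any function on $\mathcal X$ (possibly vector-valued), and put $\bar f_n=\frac1n\sum_{k=0}^{n-1}f(X_k)$. Then for all $n\ge1$,*
$$\big\|\mathbf P_\nu(\bar f_n\in\cdot)-\mathbf P_\pi(\bar f_n\in\cdot)\big\|\le C\sqrt{\frac{\bar R}n}+Ce^{-cn/t_{\rm cov}},$$
*where $\bar R=\sum_{x,y}\nu(x)\pi(y)R(x,y)\le2t_{\rm hit}$.*

**Remarks.**

1. For averages over $k=1,\dots,n$, apply the corollary to $\nu P$.
2. The cover time is needed even if the averages from all states are only required to agree at the single time $n$. A common count vector must be positive at every state. So the probability of agreement is at most $q=\min_x\mathbf P_x(\text{all states are visited before time }n)$. Repeated trials show that $t_{\rm cov}\le n/q$, so that $q\le n/t_{\rm cov}$.
3. By (5), the time $T$ of Proposition 1 always has infinite mean. In contrast, shift-coupling epochs for a finite chain can always be chosen with finite mean.
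4. Neither reversibility nor the eigenvalue condition can simply be dropped from Theorem 9, since $d_n(\mathcal X)\ge\|P^n(x,\cdot)-P^n(y,\cdot)\|$. A two-state chain which changes state with probability $1-\theta>\frac12$ has $t_{\rm cov}\le2$, but $d_n(\mathcal X)\ge(1-2\theta)^n$. The lazy rotation of a cycle of length $m$ has $t_{\rm cov}=2(m-1)$, but $d_n(\mathcal X)\to1$ when $n=o(m^2)$.
5. We have not determined the sharp constant in discrete time, nor the exact behaviour of $\tilde d_t(\mathcal X)$ when $t$ is comparable to $t_{\rm cov}$. We also do not know whether the time needed for the worst *pair* of states is always of order $t_{\rm hit}$. It is at least of that order, since $d_n(\{x,y\})\ge\mathbf P_x(H_y\ge n)$, and Theorem 9 bounds it by a multiple of $t_{\rm cov}$.

## 5. EXAMPLES.

### 5.1. Independent sampling.

Let $P(x,\cdot)=\pi(\cdot)$, so that ordinary coupling succeeds in one step. By exchangeability,
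$$\mathbf P_x(N_n=N)=\mathbf P_\pi(N_n=N)\,\frac{N(x)}{n\pi(x)},$$
and $X_n$ is independent of $N_n$. Hence
$$d_n(S)=1-\mathbf E_\pi\min_{x\in S}\frac{N_n(x)}{n\pi(x)}.$$
Here $R(x,y)=1/\pi(x)+1/\pi(y)$ for $x\ne y$, and the central limit theorem gives $\sqrt n\,d_n(S)\to M(S)$. This agrees with Theorem 9. It also shows that the sharp constant of Theorem 5 does not carry over unchanged to discrete time.

### 5.2. A Gibbs sampler.

Consider the random-scan Gibbs sampler for the uniform distribution on $\{0,1\}^m$, with $m\ge2$. It is an average of orthogonal projections, so its eigenvalues are non-negative. Using the same updates in every copy makes the *positions* from all starting states equal after about $m\log m$ steps.

It is well known that all commute times between distinct states are of order $2^m$. Hence $M(S)^2$ is of order $2^m\log|S|$, and $t_{\rm cov}$ is of order $m2^m$. By Theorem 9, making the *averages* from all starting states equal takes of order $m2^m$ steps. Furthermore, once $n\ge Cm2^m\log m$, the quantity $d_n(S)$ is of order
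$$\sqrt{\frac{2^m\log|S|}n}$$
for every $S$.

### 5.3. A lazy chain whose counts remember a parity.

One might hope that $d_n(\{x,y\})\le C\sqrt{R(x,y)/n}$ for all $n$, with no reference to the rest of the state space. This is false. Join two hubs $x$ and $y$ by $m$ paths of $k\ge3$ edges each, disjoint except at the hubs. Consider simple random walk on this graph with holding probability $\frac12$. Then $R(x,y)=4k^2$, whatever the value of $m$.

A *trip* starts when the walk has just left a hub, and ends when it is next at a hub. Its mean duration is $2(k-1)$. Call a trip a *near miss* if it reaches the last interior vertex of its path, but ends at the hub it came from. By the gambler's ruin formula, this has probability $1/(k(k-1))$.

Let $n'$ be the first time from $n$ onwards at which the walk is at a hub, so that $\mathbf En'\le n+k^2/2$. By Wald's identity, the mean number of trips up to time $n'$ is at most $(n+k^2/2)/(2(k-1))$. There are never more than $n$ such trips. So the probability of a near miss, or of two trips along the same path, is at most
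$$\gamma=\frac{n+k^2/2}{2k(k-1)^2}+\frac{n^2}m .$$

If neither occurs, then the number of paths whose interior vertices have all been visited equals the number of crossings between the hubs. The parity of this number, together with $X_{n'}$, determines the starting hub. Since $(N_{n'},X_{n'})$ is obtained from $(N_n,X_n)$ by a fixed kernel, it follows that $d_n(\{x,y\})\ge1-2\gamma$.

Taking $n=\lceil k^{5/2}\rceil$ and $m=k^6$, we get $d_n(\{x,y\})\to1$ as $k\to\infty$, although $R(x,y)/n\to0$. Thus the counts can retain a parity even when the chain is lazy, and a bound for two starting states must involve more than their commute time.

## REFERENCES

D.J. Aldous and H. Thorisson (1993), Shift-coupling. Stoch. Proc. Appl. **44**, 1-14.

D.F. de Bernardini, C. Gallesco, and S. Popov (2018), On uniform closeness of local times of Markov chains and i.i.d. sequences. Stoch. Proc. Appl. **128**, 3221-3252.

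D. Blackwell and D. Freedman (1964), The tail σ-field of a Markov chain and a theorem of Orey. Ann. Math. Stat. **35**, 1291-1295.

J. Ding, J.R. Lee, and Y. Peres (2012), Cover times, blanket times, and majorizing measures. Ann. Math. **175**, 1409-1471.

E.B. Dynkin (1984), Gaussian and non-Gaussian random fields associated with Markov processes. J. Funct. Anal. **55**, 344-376.

N. Eisenbaum (1995), Une version sans conditionnement du théorème d'isomorphisme de Dynkin. Séminaire de Probabilités XXIX, Lecture Notes in Math. **1613**, 266-289.

N. Eisenbaum, H. Kaspi, M.B. Marcus, J. Rosen, and Z. Shi (2000), A Ray-Knight theorem for symmetric Markov processes. Ann. Prob. **28**, 1781-1796.

L.A. Grigorenko (1979), On the σ-algebra of symmetric events for a countable Markov chain. Theory Prob. Appl. **24**, 199-204.

N. James, R. Lyons, and Y. Peres (2008), A transient Markov chain with finitely many cutpoints. IMS Collections **2**, 24-29.

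A.N. Kolmogorov (1949), A local limit theorem for classical Markov chains. Izv. Akad. Nauk SSSR Ser. Mat. **13**, 281-300.

M. Ledoux and M. Talagrand (1991), Probability in Banach Spaces. Springer, Berlin.

Y. Le Jan (2011), Markov Paths, Loops and Fields. Lecture Notes in Math. **2026**. Springer, Heidelberg.

M.B. Marcus and J. Rosen (2006), Markov Processes, Gaussian Processes, and Local Times. Cambridge University Press.

G.O. Roberts and J.S. Rosenthal (1997), Shift-coupling and convergence rates of ergodic averages. Comm. Stat. Stoch. Models **13**, 147-165.

H. Thorisson (1996), Transforming random elements and shifting random fields. Ann. Prob. **24**, 2057-2064.

H. Thorisson (2000), Coupling, Stationarity, and Regeneration. Springer, New York.

D. Vere-Jones (1997), Alpha-permanents and their applications to multivariate gamma, negative binomial and ordinary binomial distributions. New Zealand J. Math. **26**, 125-149.

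D.B. Wilson (1996), Generating random spanning trees more quickly than the cover time. Proc. 28th ACM Symposium on the Theory of Computing, 296-303.

A. Zhai (2018), Exponential concentration of cover times. Electron. J. Prob. **23**, paper 32. arXiv:1407.7617.
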